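# Weight Precision Gives Deep ReLU Networks a Quadratic Saving on Small-Space Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

High-precision weights let a deep ReLU network store a table of $T$ bits in about $\sqrt T$ neurons. We show that the same saving applies to computation. All inputs and outputs are encoded in binary, and the networks we build have fan-in two. There are three results.

(1) Take any $T$ tests on $N$ input bits, each a branching program with $T^{o(1)}$ nodes, and divide them into $Q$ groups. For every $1\le b\le\sqrt T$, a ReLU network with $(T/b+N+Q)\,T^{o(1)}$ neurons and $b\,T^{o(1)}$ bits of precision counts exactly how many tests accept in each group. The network is generated in time polynomial in $T+N$.

(2) Consequently, Orthogonal Vectors, 3SUM, all-pairs shortest paths and softmax attention have ReLU networks of almost linear size and polynomial precision. Here dimensions and bit lengths are $n^{o(1)}$, and the integers in 3SUM are polynomially bounded. The $n$-bit witnesses of any verifier with space $o(n)$ and input length $2^{o(n)}$ can be counted with $2^{n/2+o(n)}$ neurons.

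(3) For worst-case tests, the bound in (1) is optimal up to the factor $T^{o(1)}$ at every precision. Even arbitrary real weights cannot beat the square root.

## 1. Introduction

He and Papakonstantinou (2024) proved that every boolean function of $n$ bits has a ReLU network of size $O(2^{n/2})$, far below Shannon's bound for circuits. They compare this to the unit-cost RAM, where long integers make hard problems easy (Schönhage, 1979).

Their network writes the truth table into its weights and looks up the answer. It therefore helps only on functions whose circuit complexity is already exponential. Other square-root savings, for VC dimension (Koiran & Sontag, 1997; Bartlett et al., 1998) and for memorization (Vardi et al., 2022), also concern storage. The comparison with the unit-cost RAM suggests a different question: does precision save neurons on the problems that people want to solve?

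We answer this for exhaustive search. Many algorithms run a simple test on every pair of tokens, every triple of vertices or every truth assignment, and then add up the outcomes in groups. We model a simple test as a small branching program, that is, a computation with little memory.

**Theorem 1 (informal).** *Let $T$ tests on $N$ bits, each a branching program with $T^{o(1)}$ nodes, be divided into $Q$ groups. For every $1\le b\le\sqrt T$, a ReLU network of size $(T/b+N+Q)\,T^{o(1)}$ and precision $b\,T^{o(1)}$ outputs the number of accepting tests in every group.*

The tests may all be different. Nothing is assumed about which bits they read or how they are grouped. At $b=\sqrt T$ the network pays only for its input, its output and the square root of the search space. Taking the tests to be the minterms of a function recovers the exponent $n/2$ of He and Papakonstantinou. Other choices give the following.

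**Theorem 2 (informal).** *With inputs in binary, the problems below have ReLU networks of the stated sizes. In the first four rows, the precision is $n^{1+o(1)}$ and the networks are printable in polynomial time.*

| Problem | Restrictions | Size |
|---|---|---|
| Orthogonal Vectors, $n$ vectors | dimension $n^{o(1)}$ | $n^{1+o(1)}$ |
| Softmax attention, $n$ tokens | dimension, bits per entry and bits of accuracy $n^{o(1)}$ | $n^{1+o(1)}$ |
| All-pairs shortest paths, $n$ vertices | nonnegative integer lengths of $n^{o(1)}$ bits | $n^{2+o(1)}$ |
| 3SUM, $n$ integers | polynomially bounded integers | $n^{1+o(1)}$ |
| Counting $n$-bit witnesses | verifier space $o(n)$, input length $2^{o(n)}$ | $2^{n/2+o(n)}$ |
| Permanent, $n\times n$ | entries $0$ or $1$ | $2^{n/2+o(n)}$ |

The first four sizes are almost linear in the input length. We know of no earlier ReLU networks of almost linear size for these problems.

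For context, the first truly subquadratic algorithm for 3SUM and the first truly subcubic word-RAM algorithm for shortest paths are recent (Alman & Vassilevska Williams, 2026). The improved 3SUM exponents obtained or reported by Chan et al. (2026) exceed $1.9$. Almost linear bounds are known for linear decision trees (Kane et al., 2019), but that model charges nothing for choosing the next comparison. A network pays for every operation.

**Theorem 3 (informal).** *For some families of $T$ tests, networks with $b$-bit weights need size $\Omega(T/(b+\log T))$, and networks with arbitrary real weights need size $\Omega(\sqrt T)$.*

Theorem 3 follows from standard counting. Together with Theorem 1 it determines the worst-case effect of precision on this kind of search. Up to $T^{o(1)}$, multiplying the precision by a factor divides the neuron count by the same factor, until the count reaches $\sqrt T+N+Q$.

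The closest earlier work is that of Williams (2016); see also Björklund and Kaski (2016). Williams packs many evaluations of a low-degree circuit into one polynomial. This gives Merlin–Arthur proofs that are checked in time about $2^{n/2}$ for counting satisfying assignments, and in nearly linear time for Orthogonal Vectors. Our Lemma 4.2 is an integer version of his packing, in which long arithmetic replaces the prover. Long arithmetic has also been used for shortest paths (Yuval, 1976), and unrestricted weights give sigmoid networks with $O(\sqrt{n\log n})$ gates for inner product modulo two (Li et al., 2026).

All of those models can multiply two input-dependent numbers cheaply, exactly or to any desired accuracy. A ReLU network cannot. Squaring a $k$-bit integer held in one neuron takes $\Omega(k)$ neurons, because $s$ neurons create at most $2^s$ linear pieces. Our main work is to do without such products.

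We use two classical tools for this. Permutation networks (Beneš, 1964) carry long numbers to the input bits that act on them. Random lines over a finite field (Beaver & Feigenbaum, 1990) keep this traffic balanced. Batch codes use local decoding to balance reads from a memory (Ishai et al., 2004); we use the transposed map to balance additions to the output counters.

Two remarks delimit the results. First, the networks are deep and their weights are long. We claim no saving in the total number of weight bits, and no faster algorithm on ordinary hardware.

Second, He and Papakonstantinou show that polynomial-time printable networks decide exactly the class P, and conclude that precision gives no substantial saving under efficient preprocessing. Their theorem ignores polynomial factors. Theorem 2 shows that within those factors, efficient preprocessing can bring the neuron count down almost to the input length.

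Section 2 fixes the model and Section 3 gives the gadgets. Sections 4, 5 and 6 prove the three theorems in order.

## 2. Definitions and Notation

Logarithms have base 2. For a predicate $P$, we write $[P]$ for its truth value, $0$ or $1$.

### 2.1. ReLU Networks and Their Precision

We use the model of He and Papakonstantinou (2024). A *ReLU network* is an edge-weighted directed acyclic graph whose sources are input bits or the constants $0,1$. Each remaining vertex, called a neuron, applies $\sigma(v)=\max(v,0)$ to the weighted sum of its predecessors. Some neurons are designated as outputs. The *size* is the number of edges.

**Definition 2.1.** An *integer network* is a ReLU network with integer weights and fan-in at most two. It has *precision* $b$ if all its weights, and all its neuron values on boolean inputs, are less than $2^b$ in absolute value.

The size and the neuron count of an integer network differ by a factor of at most two. Numerical outputs are always given in binary.

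### 2.2. Tests

A *branching program* with $m$ nodes has nodes $1,\dots,m$ and starts at node 1. Each node is an accepting sink, a rejecting sink, or a query to one input bit. A query node has a 0-successor and a 1-successor, both with larger numbers. We write $P(x)=1$ if $P$ accepts $x$, and $P(x)=0$ otherwise.

We use three standard facts.

- An algorithm with work space $S$ and a read-only input of $k$ bits gives a branching program with $(k2^S)^{O(1)}$ nodes.
- A fan-in-two circuit of depth $D$ gives a branching program with $2^{O(D)}$ nodes.
- Comparison of $k$-bit integers, and the sum and product of $k$ such integers, have polynomial-time printable circuits of depth $O(\log k)$. For the product, see Beame et al. (1986).

Thus each output bit of a constant number of layers of sums, products and comparisons, on data of total length $k$, has a branching program with $k^{O(1)}$ nodes.

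## 3. Gadgets for Long Integers

For integers $v\ge0$ and $c\ge1$, and for a bit $z$ and a constant $H\ge v$, we have

$$[v\ge c]=\sigma\big(\sigma(v-c+1)-\sigma(v-c)\big),\qquad zv=\sigma\big(v-H\sigma(1-z)\big).\tag{1}$$

Comparison with a constant and multiplication by a bit therefore have constant size. So do AND and NOT. Hence a boolean circuit of size $s$ gives an integer network of size $O(s)$ and constant precision. A sum of $k$ nonnegative terms costs $O(k)$.

The next lemma is the usual bit extraction.

**Lemma 3.1.** *Fix integers $p,k\ge1$. Given a neuron holding an integer $0\le v<2^kp$, an integer network of size $O(k)$ and precision $O(k+\log p)$ computes the bits of $\lfloor v/p\rfloor$ and a neuron holding $v\bmod p$.*

*Proof.* For $j=k-1,\dots,0$, compute $z_j=[v\ge2^jp]$ and replace $v$ by $v-2^jp\,z_j$. □

**Lemma 3.2.** *Let $A$ be a fixed $K\times D$ matrix of nonnegative integers whose row sums are less than $2^k$. An integer network of size $O(D+Kk)$ and precision $O(Kk)$ maps $z\in\{0,1\}^D$ to $Az$.*

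*Proof.* Encode column $j$ as the weight $W_j=\sum_iA_{ij}2^{k(i-1)}$. The base-$2^k$ digits of $\sum_jW_jz_j$ are the entries of $Az$, since there are no carries. Extract them by Lemma 3.1 with $p=1$. □

## 4. Precision Divides the Cost of Exhaustive Search

**Theorem 4.1 (restatement of Theorem 1).** *Let $T\ge4$, and let $P_1,\dots,P_T$ be branching programs on $N$ bits, each with at most $m\le T$ nodes. Let $g$ map $\{1,\dots,T\}$ onto $\{1,\dots,Q\}$. For every integer $1\le b\le\sqrt T$, there is an integer network that outputs all the numbers*

$$y_u(x)=\sum_{t:\,g(t)=u}P_t(x),\qquad u=1,\dots,Q.$$

*Its precision is $O(mb\log^2T)$ and its size is at most*

$$m^2\left(\frac Tb+N+Q\right)2^{O(\sqrt{\log T\log\log T})}.$$

*It can be printed from the programs and $g$ in deterministic time polynomial in $T+N$.*

**Overview of the construction.** There are three steps.

First, the Chinese remainder theorem lets one network run $b$ computations at once, one per modulus. We call these computations *lanes*. The lanes share a wiring diagram, but each lane may turn wires on and off as it likes.

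Second, we design a diagram that can run any collection of tests. A wire that is multiplied by $x_i$ in one lane is multiplied by $x_i$ in every lane. The diagram therefore needs as many such wires as the lane that uses $x_i$ most. It is small if the uses of each variable are spread evenly over the lanes.

Third, we reconcile even spreading with grouping. A lane can only add up its own tests, so we would like to keep each group in one lane. But consider $n$ vectors, with one test per pair and one group per vector. A lane holding the group of a vector reads that vector $n$ times, and the diagram needs about $n^2$ wires. We instead copy each test to the points of a random line through a point that represents its group. Each copy lands in a uniformly random place, yet a fixed linear map recovers every group total.

### 4.1. Many Settings of One Diagram

A *switching diagram* is a directed acyclic graph with a distinguished source, called the root, and some output vertices. Each edge is either labelled by a literal, $x_i$ or $1-x_i$, or is a *switch*. A *setting* labels each switch with 0 (off) or 1 (on).

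The root has value 1. The value of any other vertex is the sum, over its incoming edges, of the label times the value of the tail. The *depth* is the length of a longest path.

**Lemma 4.2.** *Consider a switching diagram with $S$ edges, depth $\ell\ge1$ and $q$ outputs. Fix $K$ settings, under each of which every output is at most $R\ge1$ for all $x$. Put $\Lambda=\ell K\log(2KRS)$. An integer network of size $O(S+q\Lambda)$ and precision $O(\Lambda)$ computes all outputs under all $K$ settings.*

*Proof.* Let $M_k$ be the least power of the $k$-th prime that exceeds $R$, and let $M=\prod_{k\le K}M_k$. The moduli $M_k$ are pairwise coprime, and $\log M_k=O(\log(2KR))$. Label each switch by the integer in $[0,M)$ that is congruent modulo $M_k$ to its label in setting $k$, for every $k$.

With these labels, every vertex value is a nonnegative integer. It is a sum over at most $(S+1)^\ell$ paths, so it is at most

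$$H=((S+1)M)^\ell=2^{O(\Lambda)}.$$

A network of size $O(S)$ computes these values: a switch becomes a weight, and a literal is applied by (1). By induction in topological order, each value is congruent modulo $M_k$ to the value under setting $k$.

Let $Z$ be the value of an output. Since $M_k>R$, the desired result for setting $k$ is $Z\bmod M_k$. Extract the $O(\Lambda)$ bits $z_j$ of $Z$ by Lemma 3.1. Then use Lemma 3.2 to compute

$$Z_k=\sum_j(2^j\bmod M_k)\,z_j,\qquad k=1,\dots,K.$$

The row sums here are $O(\Lambda M_k)$. As $\ell\le S$, they have $O(\log(2KRS))$ bits. This step therefore has size and precision $O(\Lambda)$.

Finally, $Z_k\equiv Z\pmod{M_k}$. Two applications of Lemma 3.1 give the bits of $Z_k\bmod M_k$, at cost $O(\log(2KRS))$ for each $k$. The total cost per output is $O(\Lambda)$. □

### 4.2. One Diagram for Arbitrary Tests

We use the following theorem of Beneš (1964). For every power of two $C\ge2$, there is a directed acyclic graph with $C$ inputs, $C$ outputs, $O(C\log C)$ edges and depth $O(\log C)$ with this property: for each permutation $\pi$, there are vertex-disjoint paths from every input $i$ to output $\pi(i)$. The paths can be found in polynomial time.

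We make all edges of this graph switches and call it a *router*. Turning on exactly the edges of these paths permutes the input values by $\pi$.

**Lemma 4.3.** *Let $T$ branching programs with at most $m$ nodes be distributed among buckets, which are arranged in $K$ lanes of $q$ buckets each. Suppose that*

- *every bucket contains at most $J$ programs, and*
- *in every lane, at most $c_i$ programs contain a query to $x_i$.*

*Let $C$ be the least power of two that is at least $\max(2,qJ,\sum_ic_i)$. Then there is a switching diagram with $q$ outputs, $O(mC\log C+m^2qJ)$ edges and depth $O(m\log C)$, together with $K$ settings. Under setting $k$, output $a$ is the number of accepting programs in bucket $a$ of lane $k$.*

*Proof.* Add unreachable rejecting sinks so that every program has exactly $m$ nodes.

*The diagram.* Create $qJ$ *slots*, with $J$ belonging to each output. For each slot $\tau$, create vertices $(\tau,1),\dots,(\tau,m)$. Add a switch from the root to $(\tau,1)$, and a switch from every $(\tau,j)$ to the output that owns $\tau$.

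For each $j<m$, take three routers $F_j,G_j^0,G_j^1$ with $C$ inputs, and connect them as follows.

1. Join $(\tau,j)$ to input $\tau$ of $F_j$ by a switch that is always on.
2. Reserve $c_i$ outputs of $F_j$ for $x_i$, using disjoint sets for different $i$. Join each such output $e$ to input $e$ of $G_j^1$ with label $x_i$, and to input $e$ of $G_j^0$ with label $1-x_i$.
3. For $\beta\in\{0,1\}$ and every $j'>j$, add a switch from output $\tau$ of $G_j^\beta$ to $(\tau,j')$.

This graph is acyclic and has the stated size and depth.

*The setting for a lane.* Place the programs of its bucket $a$ in distinct slots of output $a$. Turn on the root switches of the occupied slots. Turn on the switch from $(\tau,j)$ to its output exactly when node $j$ of the program in slot $\tau$ is an accepting sink.

Fix $j<m$. At most $c_i$ slots hold a program whose node $j$ queries $x_i$. Send these slots to distinct outputs of $F_j$ reserved for $x_i$, for every $i$, and extend this injection to a permutation $\pi$. Set $F_j$ to $\pi$, and set both $G_j^\beta$ to $\pi^{-1}$. For each slot $\tau$ whose node $j$ is a query, turn on the switch from output $\tau$ of $G_j^\beta$ to the vertex of the $\beta$-successor of that node. All remaining switches are off.

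*Correctness.* Suppose node $j$ in slot $\tau$ queries $x_i$. Then output $\tau$ of $G_j^\beta$ equals $[x_i=\beta]$ times the value of $(\tau,j)$. By induction on $j$, the value of $(\tau,j)$ is 1 if the program in slot $\tau$ visits node $j$, and 0 otherwise. Each output therefore counts the accepting programs in its bucket. □

### 4.3. Spreading the Groups along Lines

*Proof of Theorem 4.1.* Discard the variables that no program queries, so that $N\le mT\le T^2$. We may assume that $T$ exceeds a suitable constant. Let $d_i$ be the number of programs that contain a query to $x_i$. Then $\sum_id_i\le mT$. Put

$$L=\log T,\quad K=b,\quad Q'=\max(Q,K,2),\quad h=2^{\lceil\sqrt{L\log L}\rceil},\quad r=\left\lceil\frac{\log Q'}{\log h}\right\rceil.$$

Then $Q'\le h^r\le hQ'$ and $r\le\sqrt{L/\log L}+1$. Assign distinct points $a_1,\dots,a_Q\in\{0,\dots,h-1\}^r$ to the groups.

The interval $(rh,2rh]$ contains $\Omega(rh/\log(rh))$ primes. We can therefore choose a set $\mathcal P$ of $\lceil L\rceil+1$ primes in it. Their product exceeds $T$, so it suffices to compute every $y_u$ modulo every $p\in\mathcal P$.

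Fix such a $p$. The buckets will be the $B=p^r$ points of $\mathbb F_p^r$. We have

$$p=2^{O(\sqrt{L\log L})},\qquad K\le B\le(2r)^rhQ'=Q'\,2^{O(\sqrt{L\log L})}.\tag{2}$$

Arrange the buckets in $K$ lanes of $q=\lceil B/K\rceil\le2B/K$ buckets, adding empty buckets as necessary.

We will choose a direction $v_t\in\mathbb F_p^r$ for every test $t$. For each nonzero $\alpha\in\mathbb F_p$, *distribution $\alpha$* puts test $t$ in bucket $a_{g(t)}+\alpha v_t$. Let $Y_\alpha(z)$ be the number of accepting tests in bucket $z$ under this distribution.

**Recovering the group totals.** For $0\le a<h$, let $\delta_a$ be the polynomial over $\mathbb F_p$ of degree at most $h-1$ that is 1 at $a$ and 0 on the rest of $\{0,\dots,h-1\}$. Define

$$\chi_u(z)=\prod_{i=1}^r\delta_{(a_u)_i}(z_i).$$

Then $\chi_u(a_{u'})=[u=u']$, and $\chi_u$ has total degree at most $r(h-1)\le p-2$.

A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. Applying this to $\alpha\mapsto\chi_u(a_{g(t)}+\alpha v_t)$ gives

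$$\sum_{\alpha\ne0}\chi_u(a_{g(t)}+\alpha v_t)=-[g(t)=u].$$

Multiply by $P_t(x)$ and sum over $t$. For every input and every choice of directions,

$$y_u\equiv-\sum_{z\in\mathbb F_p^r}\chi_u(z)\sum_{\alpha\ne0}Y_\alpha(z)\pmod p.\tag{3}$$

**Choosing the directions.** Let $\lambda$ be the least integer with $2^\lambda>p(B+KN)$, so $\lambda=O(L)$. We claim that the directions can be chosen so that every distribution meets the hypotheses of Lemma 4.3 with

$$J=\lceil2T/B\rceil+\lambda,\qquad c_i=\lceil4d_i/K\rceil+\lambda.$$

Choose the $v_t$ independently and uniformly. For each fixed $\alpha\ne0$, the tests then fall into independent uniform points of $\mathbb F_p^r$.

There are fewer than $2^\lambda$ loads to control: one for each $\alpha$ and point, and one for each $\alpha$, lane and variable. Each load $X$ is a sum of independent indicators. Its mean $\mu$ is $T/B$ in the first case and at most $2d_i/K$ in the second. Its permitted value, denoted $\operatorname{cap}(X)$, is thus at least $2\mu+\lambda$. Since $\mathbb E\,2^X\le e^\mu\le2^{2\mu}$, the quantity

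$$\Phi=\sum_X2^{X-\operatorname{cap}(X)}$$

has expectation less than 1.

Fix $v_1,\dots,v_T$ in turn, each time minimizing the conditional expectation of $\Phi$. This takes polynomial time. There are $B$ choices at each step, and the conditional expectation of $2^X$ is a product of $T$ explicit rationals. At the end $\Phi<1$, so every load is within its bound. This proves the claim.

Algorithm 1 describes the resulting network. Its loops are unrolled, and the directions are fixed in advance.

> **Algorithm 1.** Network for the group totals
>
> **Input:** $x_1,\dots,x_N$. **Output:** $y_1,\dots,y_Q$.
>
> 1. For each $p\in\mathcal P$ and each nonzero $\alpha\in\mathbb F_p$, compute all $Y_\alpha(z)$ by Lemmas 4.3 and 4.2.
> 2. For each $p\in\mathcal P$, compute all $y_u\bmod p$ by (3).
> 3. Recover each $y_u$ by the Chinese remainder theorem.

**Size and precision.** Fix $p$ and $\alpha$. In Lemma 4.3,

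$$qJ=O(T/K+LB/K),\qquad C=O\big(mT/K+L(N+B/K)\big),$$

and $\log C=O(L)$. The diagram has $O(m^2L^2(T/K+N+B/K))$ edges and depth $O(mL)$.

Apply Lemma 4.2 with $R=T$. Then $\Lambda=O(mKL^2)$ and $q\Lambda=O(mBL^2)$. The resulting network has precision $O(mKL^2)$ and size

$$O\big(m^2L^2(T/K+N+B)\big).\tag{4}$$

Step 1 uses $O(Lrh)=2^{O(\sqrt{L\log L})}$ such networks.

Steps 2 and 3 are boolean circuits. Forming the inner sums in (3) modulo $p$ costs $pB\,L^{O(1)}$. Since $\chi_u$ is a product over coordinates, the outer sums can be evaluated together, one coordinate at a time. This takes $r$ passes. Each pass computes at most $B$ linear combinations of $p$ field elements, so the cost is again $pB\,L^{O(1)}$. Step 3 costs $QL^{O(1)}$.

Combine these bounds with (2) and (4). As $K\le T/K$, we have $Q'=O(Q+T/K)$, which gives the stated size. The primes, directions, router settings and weights are all found in polynomial time. □

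The theorem extends to tests with numerical values.

**Corollary 4.4.** *Let $f_1,\dots,f_T$ map $\{0,1\}^N$ to nonnegative $w$-bit integers, where each bit of each $f_t$ has a branching program with at most $m$ nodes. Suppose $m,w=T^{o(1)}$. For any partition into $Q$ nonempty groups and any integer $1\le b\le\sqrt T$, an integer network of size $(T/b+N+Q)\,T^{o(1)}$ and precision $b\,T^{o(1)}$ outputs the sum, minimum and maximum of every group. It is printable from the programs in time polynomial in $T+N$.*

*Proof.* For sums, apply Theorem 4.1 to each bit position and add the shifted counts.

For minima, determine the bits from the most significant downward. Suppose the first $j-1$ bits of every group minimum are known, and treat them as at most $Qw$ further inputs. Test whether $f_t$ begins with the known bits for its group and has 0 in position $j$. This test has a branching program with $O(wm)$ nodes. Bit $j$ of a group minimum is 0 exactly when some test in the group accepts, which Theorem 4.1 determines. Maxima are symmetric. □

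## 5. Almost Linear Size for Orthogonal Vectors, Attention, Shortest Paths and 3SUM

Call a number *$w$-bit fixed-point* if it is a multiple of $2^{-w}$ with absolute value less than $2^w$.

**Theorem 5.1 (restatement of Theorem 2).** *Let $d,w=n^{o(1)}$, and let $c$ be a constant. Integer networks of the following sizes exist.*

1. *Size $n^{1+o(1)}$, for counting, for each of $n$ vectors in $\{0,1\}^d$, how many of the vectors are orthogonal to it.*
2. *Size $n^{1+o(1)}$, for computing every coordinate of*
$$\frac{\sum_je^{\langle q_i,k_j\rangle}v_j}{\sum_je^{\langle q_i,k_j\rangle}},\qquad i=1,\dots,n,$$
*to within $2^{-w}$. Here $q_i,k_i,v_i$ are $d$-dimensional input vectors with $w$-bit fixed-point entries.*
3. *Size $n^{2+o(1)}$, for all distances in an $n$-vertex directed graph with nonnegative $w$-bit integer edge lengths.*
4. *Size $n^{1+o(1)}$, for deciding whether three lists $A_1,A_2,A_3$ of $n$ integers in $[0,n^c]$ contain elements $a_i\in A_i$ with $a_1+a_2=a_3$.*
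5. *Size $2^{n/2+o(n)}$, for computing $|\{y\in\{0,1\}^n:V(x,y)=1\}|$ from $x$. Here $|x|=2^{o(n)}$, and $V$ is a fixed deterministic algorithm with work space $o(n)$.*
6. *Size $2^{n/2+o(n)}$, for the permanent of an $n\times n$ matrix with entries in $\{0,1\}$.*

*In parts 1–4 the precision is $n^{1+o(1)}$ and the printing time is polynomial in $n$. In parts 5 and 6 the precision is $2^{n/2+o(n)}$ and the printing time is $2^{O(n)}$.*

*Proof.* All the branching programs below are small enough by Section 2.2. We take $b=n$ in parts 1–4 and $b=\lfloor2^{n/2}\rfloor$ in parts 5 and 6.

**Orthogonal Vectors.** Use one test per ordered pair of vectors and one group per first vector. Then $T=n^2$, $N=nd$, $Q=n$ and $m=O(d)$.

**Attention.** Write $s_{ij}=\langle q_i,k_j\rangle$. After shifting and scaling to nonnegative integers, Corollary 4.4 computes all the row maxima $\mu_i=\max_js_{ij}$. Put $E_{ij}=e^{s_{ij}-\mu_i}$. Then $0<E_{ij}\le1$ and $\sum_jE_{ij}\ge1$.

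Let $D=2w+\lceil\log n\rceil+3$. The nonnegative number $\mu_i-s_{ij}$ has $k=O(w+\log d)$ binary digits. Hence $E_{ij}$ is the product of the constants $e^{-2^\iota}$ over the positions $\iota$ of its nonzero digits. Round each constant down to $D+\lceil\log k\rceil+1$ fractional bits, multiply exactly, and truncate to $D+1$ fractional bits. The result $\tilde E_{ij}$ is within $2^{-D}$ of $E_{ij}$.

Add $2^w$ to every entry of every $v_j$, and subtract it from the answer at the end. The entries now lie in $[0,2^{w+1})$. Every bit of $\tilde E_{ij}$ and of $\tilde E_{ij}v_j$ has a branching program with $n^{o(1)}$ nodes in the bits of $q_i,k_j,v_j,\mu_i$. Corollary 4.4 computes all the sums $\sum_j\tilde E_{ij}$ and $\sum_j\tilde E_{ij}v_j$, with $T=n^2(d+1)$ and $N,Q=n^{1+o(1)}$.

Fix $i$ and one coordinate, and let $\bar v$ be the true weighted average in that coordinate. Since $\sum_j\tilde E_{ij}\ge1/2$,

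$$\left|\frac{\sum_j\tilde E_{ij}v_j}{\sum_j\tilde E_{ij}}-\bar v\right|=\frac{\big|\sum_j(\tilde E_{ij}-E_{ij})(v_j-\bar v)\big|}{\sum_j\tilde E_{ij}}\le n2^{w+2-D}\le2^{-w-1}.$$

Boolean circuits of total size $n^{1+o(1)}$ perform the $nd$ divisions to within a further $2^{-w-1}$.

**Shortest paths.** Start with the matrix $A$ of edge lengths, with zeros on the diagonal and $n2^w$ for missing edges. Replace $A_{ij}$ by $\min_k(A_{ik}+A_{kj})$, simultaneously for all $i,j$, and repeat $\lceil\log n\rceil$ times. The entries never increase. At the end they are the distances, with $n2^w$ marking unreachable pairs. Each round is an instance of Corollary 4.4 with $T=n^3$, $N=n^{2+o(1)}$ and $Q=n^2$.

**3SUM.** We must first reduce the $n^3$ triples to about $n^2$ tests. We adapt the hashing reductions of Pătraşcu (2010) and Chan and He (2020) to circuits.

Store lists in arrays with a validity bit in each cell, and remove duplicates. Sorting networks (Batcher, 1968) and linear scans can sort, count and rank records in nearly linear size. They can also place records with distinct addresses into a table, in size nearly linear in the table length. To do so, add one dummy record per address, sort, discard the dummies at occupied addresses, and sort again.

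Put $r=\lceil\sqrt{\log n}\rceil$ and $P=2^r$. A *collision modulo $\mu$* is a pair of distinct elements of one list that are congruent modulo $\mu$. A given collision survives modulo $\mu p$ for at most $c\log n$ primes $p$, whereas $(P,2P]$ contains $\Omega(P/\log P)$ primes.

By Markov's inequality, there is $\gamma=O(\log^2n)$ such that, for each list, at most a quarter of these primes preserve more than a $\gamma/P$ fraction of its collisions. Some prime is therefore good for all three lists. A circuit of size $n^{1+o(1)}$ finds one by trying them all.

Starting from $\mu=1$, multiply $\mu$ by a good prime $r$ times. We obtain

$$n\le P^r\le\mu\le\mu_*:=(2P)^r=n^{1+o(1)}.$$

Each list $A_i$ now has at most $|A_i|^2(\gamma/P)^r\le|A_i|\gamma^r$ collisions. Call an element *heavy* if it takes part in at least $z=\lceil2P\gamma^r\rceil=n^{o(1)}$ collisions, and *light* otherwise. At most $|A_i|/P$ elements of $A_i$ are heavy. Each residue class contains at most $z$ light elements of $A_i$.

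Make three tables with $2\mu_*$ rows and $z$ cells per row. Store each light $a\in A_i$ in row $a\bmod\mu$ of table $i$. For $i=3$, store it also in row $(a\bmod\mu)+\mu$. A solution with three light elements then appears in rows $j,j',j+j'$ of the three tables, for some $j,j'<\mu_*$.

Use one test for each $j,j'$ and each choice of three cells in these rows. It checks the validity bits and the equation $a_1+a_2=a_3$. There are $\mu_*^2z^3=n^{2+o(1)}$ tests on $n^{1+o(1)}$ bits. Theorem 4.1 detects an accepting test in size $n^{1+o(1)}$.

Any other solution contains a heavy element. Make three recursive calls, each replacing one list by its heavy elements and keeping the same parameters. A list that has been replaced $r+1$ times is empty. We may therefore stop at depth $3r+1$, after $3^{O(r)}=n^{o(1)}$ calls in total.

**Witnesses.** For each $y$, the map $x\mapsto V(x,y)$ has a branching program with $2^{o(n)}$ nodes. Apply Theorem 4.1 with $T=2^n$ and $Q=1$.

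**Permanent.** Ryser's formula is

$$\operatorname{per}A=\sum_{I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\prod_{i=1}^n\sum_{j\in I}A_{ij}.$$

Each product has $O(n\log n)$ bits, and each bit has a branching program with $n^{O(1)}$ nodes. Apply Corollary 4.4 with one group for each sign, and subtract the two totals. □

**Remark.** Formulas can be evaluated in logarithmic space (Lynch, 1977). Bounded fan-in circuits of size $s$ can be evaluated in space $\sqrt s\,(\log s)^{O(1)}$ (Williams, 2025). Part 5 therefore counts the satisfying assignments of an $n$-variable input formula of size $2^{o(n)}$, or of an input circuit with $n^{2-\varepsilon}$ gates for fixed $\varepsilon>0$. For the special case of deciding $k$-SAT with fixed $k$, slightly subexponential algorithms have recently appeared; see MIT Hardness Group et al. (2026).

## 6. The Exchange of Precision for Neurons Is Optimal

The terms $N$ and $Q$ in Theorem 4.1 are the cost of reading the input and writing the output. We now show that the term $T/b$, and the restriction $b\le\sqrt T$, are also necessary.

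We use a theorem of Goldberg and Jerrum (1995). If a class of boolean-valued functions has $k$ real parameters and is evaluated by an algorithm with at most $t$ arithmetic operations and comparisons, then its VC dimension is $O(kt)$.

**Theorem 6.1 (restatement of Theorem 3).** *Let $T=2^n$ be sufficiently large. There are $T$ branching programs on $n$ bits, each with at most $n+2$ nodes, for which the following holds. Every ReLU network that counts the accepting programs has size $\Omega(\sqrt T)$, whatever its fan-in and real weights. If its weights are fractions with $b$-bit numerators and denominators, where $1\le b\le\sqrt T$, then it has size $\Omega(T/(b+\log T))$.*

*Proof.* For $f:\{0,1\}^n\to\{0,1\}$ and $a\in\{0,1\}^n$, let $P_a$ accept $x$ exactly when $x=a$ and $f(a)=1$. The number of accepting programs is $f(x)$. It suffices to find an $f$ that no small network computes at an output neuron. Let $\varepsilon>0$ be a small constant.

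Fix a graph with at most $s=\varepsilon\sqrt T$ edges and an output neuron, and compare that output with $1/2$. As the real weights vary, the resulting class has VC dimension $O(s^2)\le T/100$. By Sauer's lemma it contains at most $(100e)^{T/100}<2^{T/10}$ functions on the cube. There are $2^{O(s\log T)}$ choices of graph and output. Together they compute at most $2^{T/2}$ functions.

For a fixed $b$, a network of size $s\le T$ with $b$-bit numerators and denominators has a description of $O(s(b+\log T))$ bits. Networks of size at most $\varepsilon T/(b+\log T)$ thus compute at most $2^{T/2}$ functions.

Over all $b\le\sqrt T$, we have excluded at most $(1+\sqrt T)2^{T/2}<2^T$ functions. Any remaining function will do. □

**Remark.** For an explicit problem, improving the exchange rate would have consequences for boolean circuits. An integer network of size $s$ and precision $b$ gives a circuit of size $sb\,(\log 2b)^{O(1)}$, up to a constant factor, by fast multiplication (Schönhage & Strassen, 1971). For Orthogonal Vectors in dimension $n^{o(1)}$, Theorem 4.1 makes the product of size and precision at most $n^{2+o(1)}$ throughout the range $1\le b\le n$. An integer network with product $n^{2-\varepsilon}$, at any precision, would give truly subquadratic circuits for the same instances.

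## 7. Open Questions

1. Our tests use little space. Can the $n$-bit witnesses of every polynomial-time verifier, on inputs of polynomial length, be counted with $2^{n/2+o(n)}$ neurons?
2. Can the factor $2^{O(\sqrt{\log T\log\log T})}$ in Theorem 4.1 be made polylogarithmic? It comes from the length and the number of queries of the code in Section 4.3.
3. Our networks read binary inputs. Is there an analogue for exact computation on real inputs?
4. Our savings are at most quadratic. Can networks of polynomial size with arbitrary real weights compute a boolean function outside P/poly?
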